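# SHARP RESET-PERIOD THRESHOLDS FOR THE MODIFIED SMITH PREDICTOR

Claude

*Autonomous unpublished manuscript*

The modified Smith predictor of Pyrkin and Kalinin stabilizes a linear plant with known input delay $D$ if its reset period $T$ is long enough. We embed it in a family of linear predictors that retain $N$ state blocks at each reset; the original has $N=1$. The family can stabilize every stabilizable plant if and only if $NT>D$. For $NT\le D$, the worst-case limit on plant instability is found exactly for odd $N$ and within constant factors for even $N$. For rational $D/T$, linear $T$-periodic controllers of any structure, with delays that are multiples of $D$, need more than $D/(2T)-1$ integrators to cover all scalar plants.

# ТОЧНЫЕ ГРАНИЦЫ ПЕРИОДА СБРОСА В МОДИФИЦИРОВАННОМ ПРЕДИКТОРЕ СМИТА

Изучается семейство линейных предикторов Смита с периодом сброса $T$, сохраняющих при сбросе $N$ блоков состояния. Оно позволяет стабилизировать любой стабилизируемый линейный объект с известным запаздыванием $D$ тогда и только тогда, когда $NT>D$. При $NT\le D$ предельная степень неустойчивости в наихудшем случае найдена точно для нечётных $N$ и с точностью до постоянных множителей для чётных.

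**Keywords:** input delay, Smith predictor, reset period, controller order, unstable systems.

## Introduction

The Smith predictor [1] compensates an input delay with one copy of the plant and one delay line, but it requires a stable plant. Finite spectrum assignment and the reduction method [2, 3] admit unstable plants. Their control law contains an integral, and the direct realization of this integral by a differential equation has hidden unstable modes. Sequential predictors [4, 5] avoid the integral by using a chain of observers whose length grows with the delay.

The hidden modes can also be suppressed by resetting integrators. This idea was used in fixed-lag smoothing [6] and later in predictors [7, 8]. The closest work to ours is that of Pyrkin and Kalinin [9]. They add one correcting term and one reset integrator to the Smith predictor and prove exponential stability for $T\ge T_0$, where $T_0>D$ is not specified. Their example uses $T=5D$ and $T=10D$. Since the hidden mode grows freely between resets, one would like to know how short the period can be and what a shorter period costs.

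This paper answers these questions for plants with known parameters.

- The controller of [9], with an explicit gain, works for every $T>D$. For $T\le D$, no gain stabilizes a scalar plant with pole $a\ge(2\ln3)/D$.
- Predictors of the same structure that retain $N$ blocks cover all stabilizable plants exactly when $NT>D$. In that case the prediction can be made exact in finite time.
- For $NT\le D$, the worst-case limit on the spectral abscissa of the plant lies between $N/(3D)$ and $4N/D$. For odd $N$ we find it exactly, together with a controller that attains it.
- For rational $D/T$, an order proportional to $D/T$ is needed to cover all scalar plants by linear $T$-periodic controllers whose delays are multiples of $D$, whatever their structure.

The finite-time law is the classical discrete-time predictor [10] applied to the correction. To our knowledge, the thresholds and their optimality are new.

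Several tools come from earlier work. The Gauss–Lucas theorem was applied to fixed-order stabilization in [11]. Root optimization under one affine constraint was solved in [12]; our problem has $\lceil D/T\rceil-N$ or $D/T-N+1$ constraints. Our optimal polynomial is a discrete analogue of the quasipolynomials with a dominant multiple root in [13, 14]. Picard-type theorems were used as obstructions to stabilization in [15].

## Problem statement

Consider the plant
$$\dot x(t)=Ax(t)+Bu(t-D),\qquad x(t)\in\mathbb R^n, \tag{1}$$
with measured state, a known stabilizable pair $(A,B)$ and a known delay $D>0$. Fix any $K$ for which $F=A+BK$ is Hurwitz. Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$. The lower bounds will use the scalar plant
$$\dot x(t)=ax(t)+u(t-D). \tag{2}$$

Signals and initial histories are piecewise continuous and right-continuous, and $t^-$ denotes a left limit. Let $\mathcal X(t)$ be the supremum over $[t-D,t]$ of the norm of all plant and controller states. The closed loop is called *stable* if $\mathcal X(t)\le ce^{-\gamma t}\mathcal X(0)$ for all initial histories, with some $c,\gamma>0$.

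Given the reset period $T>0$ and the size of the controller memory, we seek the largest instability $\alpha(A)$ that can always be compensated.

## Synthesis of the control law with a predictor

We keep the structure of [9]:
$$u=K(x+\psi),\qquad \dot\psi=A\psi+Bu(t)-Bu(t-D)+\rho,\qquad \dot\varepsilon=A\varepsilon+\rho,\quad \varepsilon(mT)=0, \tag{3}$$
$$z(t)=e^{AD}\left[x(t)-x(t-D)-\psi(t-D)+\varepsilon(t-D)\right]. \tag{4}$$
The correction may now use a memory $v\in\mathbb R^{(N-1)n}$ and may also act at the instants $mT$, $m\ge1$:
$$\begin{pmatrix}\rho\\ \dot v\end{pmatrix}=\Lambda(t)\begin{pmatrix}v\\ \varepsilon\\ z\end{pmatrix},\qquad \begin{pmatrix}\mu_m\\ v(mT)\end{pmatrix}=R\begin{pmatrix}v\\ \varepsilon\\ z\end{pmatrix}(mT^-),\qquad \psi(mT)=\psi(mT^-)+\mu_m. \tag{5}$$
Here $R$ is any real matrix and $\Lambda$ is any real piecewise continuous $T$-periodic matrix. Both may depend on the plant.

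Denote this family by $\mathcal C_N$. Its members retain $N$ blocks of size $n$ at a reset, namely $\psi$ and $v$. The controller of [9] is the member of $\mathcal C_1$ with $\rho=L(z-\varepsilon)$ and $R=0$. Adding a block that is identically zero embeds $\mathcal C_N$ in $\mathcal C_{N+1}$.

Put
$$\Phi=e^{AT},\quad k=\lceil D/T\rceil,\quad r=D-(k-1)T\in(0,T],\qquad M=\begin{cases}N,& r<T,\\ N-1,& r=T.\end{cases}$$
Introduce the prediction $\vartheta=x+\psi$ and its error $\eta(t)=x(t+D)-\vartheta(t)$. For $t\ge0$, equations (1) and (3) give
$$\dot\vartheta=F\vartheta+\rho,\qquad \dot\eta=A\eta-\rho. \tag{6}$$
At $t=mT$ the prediction jumps by $\mu_m$ and the error by $-\mu_m$. Write $\eta_m=\eta(mT)$ and $v_m=v(mT)$. Then
$$(\eta+\varepsilon)(mT+\tau)=e^{A\tau}\eta_m\quad(0\le\tau<T),\qquad \eta_{m+1}=\Phi\eta_m-\varepsilon((m+1)T^-)-\mu_{m+1}. \tag{7}$$
For $t\ge D$ we have $z(t)=e^{AD}(\eta+\varepsilon)(t-D)$. Hence, for $m\ge k$,
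$$z(mT+\tau)=\begin{cases}e^{A\tau}\Phi^{k}\eta_{m-k},&0\le\tau<r,\\ e^{A\tau}\Phi^{k-1}\eta_{m-k+1},&r\le\tau<T.\end{cases} \tag{8}$$

We use two laws with constant coefficients. Superscripts $\pm$ mark values just after and just before a reset.

**Law I.** Let $q=\lfloor D/T\rfloor$ and $N=q+1$. Set $\rho=0$, so that $\varepsilon$ can be omitted, and
$$\dot v_j=Av_j,\qquad \mu=z^--\sum_{j=1}^{q}v_j^-,\qquad v_1^+=\mu,\quad v_{j+1}^+=v_j^-. \tag{9}$$
For $T>D$ this is just $\psi^+=\psi^-+z^-$.

**Law II.** Choose $\ell>0$ and a real polynomial
$$\chi(\lambda)=\lambda^k(\lambda-1)d(\lambda)+Q(\lambda),\qquad d\text{ monic},\quad \deg d=N-1,\quad \deg Q\le M. \tag{10}$$
Using the companion form, write
$$Q/d=\gamma_1\lambda+\gamma_0+c^\top(\lambda I-G)^{-1}b,\qquad \det(\lambda I-G)=d.$$
Note that $\gamma_1=0$ when $r=T$. Put
$$\kappa_0=e^{-\ell(T-r)}-e^{-\ell T}>0,\qquad \kappa_1=1-e^{-\ell(T-r)},\qquad Y=(\varepsilon^--\kappa_1z^-)/\kappa_0 .$$
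The law is $\rho=\ell(z-\varepsilon)$, $\dot v_i=Av_i$, and
$$\mu=\sum_i c_iv_i^-+\gamma_0Y+\gamma_1z^--\varepsilon^-,\qquad v_i^+=\sum_jG_{ij}v_j^-+b_iY. \tag{11}$$
Between resets, $\psi$ and $\varepsilon$ evolve as in [9] with $L=\ell I$.

## Main result

On each period, $(\varepsilon,v)$ solves a linear system with initial value $(0,v_m)$ and input (8). By (7), every controller in $\mathcal C_N$ therefore produces, for $m\ge k$, a recursion with constant matrices:
$$\begin{aligned}\eta_{m+1}&=\Phi\eta_m-Cv_m-E_0\eta_{m-k}-E_1\eta_{m-k+1},\\ v_{m+1}&=Wv_m+W_0\eta_{m-k}+W_1\eta_{m-k+1}.\end{aligned} \tag{12}$$
If $r=T$, then $E_1=0$ and $W_1=0$. For $n=1$ the characteristic polynomial of (12) is
$$\left[\lambda^k(\lambda-\Phi)+E_0+E_1\lambda\right]\det(\lambda I-W)+C\operatorname{adj}(\lambda I-W)(W_0+W_1\lambda). \tag{13}$$
It has the form $\lambda^kP+Q$, where $P$ is monic of degree $N$, $P(\Phi)=0$ and $\deg Q\le M$.

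**Lemma 1.** The closed loop (1), (3)–(5) is stable if and only if the recursion (12) is exponentially stable.

**Proof of the lemma.** Suppose (12) is exponentially stable. On any fixed finite interval, the method of steps bounds the solution by a constant times $\mathcal X(0)$. Thus $\eta_m$ and $v_m$ decay exponentially, with a bound linear in $\mathcal X(0)$. By (5), (7) and (8), so do $z,\varepsilon,v,\rho,\mu_m$ and $\eta$. Since $F$ is Hurwitz, (6) gives the same for $\vartheta$. Finally, $x(t)=(\vartheta+\eta)(t-D)$ and $\psi=\vartheta-x$.

Conversely, suppose (12) has a characteristic root with $|\lambda|\ge1$. The real or imaginary part of the corresponding solution is a real two-sided sequence $(\eta_m,v_m)$ that does not tend to zero. Define $z$ by (8), then $\varepsilon,v,\rho,\mu_m$ by the equations for them in (3) and (5), and $\eta$ by (7). Let $\vartheta$ solve (6) with jumps $\mu_m$, and put $x(t)=(\vartheta+\eta)(t-D)$ and $\psi=\vartheta-x$. The jumps of $\vartheta$ and $\eta$ cancel, so $x$ is continuous. Substitution shows that (1) and (3)–(5) hold. This closed-loop solution does not tend to zero. ∎

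In Lemmas 2–4 we assume $NT\le D$. Equivalently, the integer $p=k-M-1$ is nonnegative. Let $\nu$ be the largest odd integer not exceeding $N$, and put
$$w(s)=s^p(1-s)^M,\qquad J_j(\tau)=\int_0^1(s-\tau)^jw(s)\,ds .$$
The function $J_\nu$ is strictly decreasing, positive at $0$ and negative at $1$. Define $\sigma\in(0,1)$ and $a_*$ by
$$J_\nu(\sigma)=0,\qquad a_*=\frac1T\ln\frac1\sigma . \tag{14}$$

**Lemma 2.** Let $P$ and $Q$ be real polynomials, with $P$ monic of degree $N$ and $\deg Q\le M$. If all zeros of $\lambda^kP+Q$ lie in the open unit disc, then $P(\phi)>0$ for all $\phi\ge1/\sigma$.

**Proof of the lemma.** The derivative of order $M+1$ of $\lambda^kP+Q$ equals $\lambda^pS(\lambda)$, where $S$ is real, of degree $N$, with positive leading coefficient. By the Gauss–Lucas theorem, the zeros of $S$ lie in the open unit disc. Taylor's formula at the origin with integral remainder gives
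$$P(\phi)=\frac1{M!}\int_0^1S(s\phi)\,w(s)\,ds. \tag{15}$$

Write each linear factor of $S$ as
$$\lambda-\beta=\tfrac{1+\beta}2(\lambda-1)+\tfrac{1-\beta}2(\lambda+1).$$
For real $\beta$ both coefficients are positive. A conjugate pair of factors gives the three positive coefficients $|1+\beta|^2/4$, $(1-|\beta|^2)/2$ and $|1-\beta|^2/4$. Therefore
$$S(\lambda)=\sum_{j=0}^NS_j(\lambda-1)^j(\lambda+1)^{N-j},\qquad S_j>0 .$$
With $\tau=1/\phi\le\sigma$, formula (15) becomes
$$P(\phi)=\frac{\phi^N}{M!}\sum_{j=0}^NS_jI_j,\qquad I_j=\int_0^1(s-\tau)^j(s+\tau)^{N-j}w(s)\,ds .$$
For even $j$ we have $I_j>0$. Also $I_\nu\ge0$, because $I_\nu=J_\nu(\tau)$ for odd $N$ and $I_\nu=J_{\nu+1}(\tau)+2\tau J_\nu(\tau)$ for even $N$. It remains to show that $I_j\ge0$ for odd $j<\nu$.

Substitute $s=\tau e^y$ and put
$$g(y)=e^{(p+1+N/2)y}(1-\tau e^y)^M\quad\text{for }y<\ln\phi,$$
with $g(y)=0$ otherwise. For odd $j$,
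$$I_j=2^N\tau^{N+p+1}\int_0^\infty\tanh^j\frac y2\,\cosh^N\frac y2\,\left[g(y)-g(-y)\right]dy. \tag{16}$$
The second derivative of $\ln(1-\tau e^y)$ is $-\tau e^y/(1-\tau e^y)^2$, which is decreasing. Hence $\ln g(y)-\ln g(-y)$ is concave on $[0,\ln\phi)$, and it vanishes at $0$. For $y\ge\ln\phi$ the bracket in (16) is negative.

It follows that the bracket is nonnegative on an interval $(0,y_0)$ and negative beyond it. We have $y_0>0$, since otherwise $I_\nu<0$. The function $\tanh^{j-\nu}(y/2)$ is decreasing, so (16) yields
$$I_j\ge\tanh^{j-\nu}(y_0/2)\,I_\nu\ge0 .\qquad ∎$$

For odd $N$ this bound is attained.

**Lemma 3.** Let $N$ be odd, and let $\chi_*$ be the monic multiple of
$$\int_\sigma^\lambda(\lambda-y)^My^p(y-\sigma)^N\,dy. \tag{17}$$
Then $\chi_*$ has the form (10), and all its zeros satisfy $|\lambda|\le\sigma$.

**Proof of the lemma.** Split (17) as $\int_0^\lambda-\int_0^\sigma$. The second integral is a polynomial of degree at most $M$. The first equals
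$$\lambda^k\int_0^1(s\lambda-\sigma)^Nw(s)\,ds .$$
The factor after $\lambda^k$ has degree $N$ and vanishes at $\lambda=1$ by (14). This gives the form (10).

The substitution $y=\sigma+s(\lambda-\sigma)$ turns (17) into
$$(\lambda-\sigma)^{N+M+1}\int_0^1s^N(1-s)^M\big(s\lambda+(1-s)\sigma\big)^p\,ds .$$
By the binomial theorem and the beta integral, the last integral is a positive multiple of $U_p^{N,M}(\lambda/\sigma)$, where
$$U_p^{N,M}(\xi)=\sum_{j=0}^p\binom{N+j}{j}\binom{M+p-j}{p-j}\xi^j,\qquad \sum_{p\ge0}U_p^{N,M}(\xi)\,t^p=\frac1{(1-\xi t)^{N+1}(1-t)^{M+1}} .$$
For every integer $j\ge0$, this generating function gives
$$U_p^{j,j}(e^{2i\varphi})=e^{ip\varphi}C_p^{(j+1)}(\cos\varphi).$$
The Gegenbauer polynomial $C_p^{(j+1)}$ has $p$ distinct zeros in $(-1,1)$ [16]. So all zeros of $U_p^{j,j}$ lie on the unit circle, which settles the case $M=N$.

The generating function also gives $N\,U_p^{N,N-1}=\frac{d}{d\xi}U_{p+1}^{N-1,N-1}$. The Gauss–Lucas theorem then settles the case $M=N-1$. ∎

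**Lemma 4.** $N\ln2\le a_*D<4N$.

**Proof of the lemma.** Integrating the derivative of $s(1-s)w(s)(s-\tau)^j$ over $[0,1]$ gives
$$(k+1+j)J_{j+1}=(k+1+2j)(t_j-\tau)J_j+j\tau(1-\tau)J_{j-1},\qquad \frac1{t_j}=1+\frac{M+1+j}{k-M+j}.$$
Consider $0\le j\le\nu-1$ and $0<\tau<1$. If $\tau<\min t_j$, induction gives $J_\nu>0$. If $\tau>\max t_j$, induction over odd indices gives $J_\nu<0$, because the even moments are positive. Hence $\min t_j\le\sigma\le\max t_j$. Since $\nu-1\le M\le N$,
$$\frac1\sigma\ge1+\frac{M+1}{k},\qquad\text{and}\qquad\frac1\sigma\le\frac{k+N}{k-N}\ \text{ if }k>N. \tag{18}$$

As $\ln(1+t)\ge t\ln2$ on $[0,1]$, we obtain $a_*D\ge\frac{D}{kT}(M+1)\ln2$. For $r=T$ the right side is $N\ln2$. For $r<T$ it is larger, because $\frac D{kT}>\frac{k-1}{k}\ge\frac N{N+1}$.

For the upper bound, use $a_*D\le k\ln(1/\sigma)$. The function $t\ln\frac{t+1}{t-1}$ decreases for $t>1$. If $k\ge4N/3$, then (18) gives $a_*D\le\frac43N\ln7<4N$.

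If $k<4N/3$, let $s$ be a random variable with density proportional to $w$. By (14),
$$\|(s-\sigma)_+\|_\nu=\|(\sigma-s)_+\|_\nu\le\sigma,$$
so $\|s\|_\nu\le2\sigma$. On the other hand, $M\le2\nu$ gives
$$\mathbb E\,s^\nu=\prod_{j=1}^\nu\frac{p+j}{p+M+1+j}\ge\binom{M+1+\nu}{\nu}^{-1}\ge2^{-M-\nu}\ge8^{-\nu}.$$
Thus $\sigma\ge1/16$ and $a_*D<\frac43N\ln16<4N$. ∎

Let $a_N$ be the supremum of the numbers $a$ such that every stabilizable plant (1) with $\alpha(A)<a$, of any dimension, is stabilized by some controller in $\mathcal C_N$. This is a worst-case quantity: particular plants with $n>1$ may be stabilizable beyond it.

**Proposition 1.** Let $D,T>0$ and $N\ge1$.

1. If $NT>D$, then $a_N=\infty$. Law I stabilizes every stabilizable plant (1), and $u(t)=Kx(t+D)$ for all $t\ge(\lfloor D/T\rfloor+1)T$.
2. If $NT\le D$, no controller in $\mathcal C_N$ stabilizes the plant (2) with $a\ge a_*$.
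3. If $NT\le D$ and $N$ is odd, then $a_N=a_*$. Law II with $\chi=\chi_*$ and any $\ell>0$ stabilizes every stabilizable plant with $\alpha(A)<a_*$.
4. If $NT\le D$, then $N/3<a_ND<4N$ for either parity of $N$.

**Proof of the proposition.** *Part 1.* The inequality $NT>D$ means $N\ge q+1$, so Law I is available. For $m\ge q$,
$$z((m+1)T^-)=\Phi^{q+1}\eta_{m-q},\qquad v_j((m+1)T^-)=\Phi^j\mu_{m+1-j}.$$
Iterating (7) with $\varepsilon=0$ gives
$$\Phi\eta_m=\Phi^{q+1}\eta_{m-q}-\sum_{j=1}^q\Phi^j\mu_{m+1-j}=\mu_{m+1}.$$
Hence $\eta_{m+1}=0$, and $\eta(t)=0$ for $t\ge(q+1)T$. The later jumps are zero, so $v$ also vanishes in finite time. Lemma 1 gives stability.

*Part 2.* If the loop is stable, then by Lemma 1 all zeros of (13) lie in the open unit disc. Since $P(e^{aT})=0$, Lemma 2 gives $e^{aT}<1/\sigma$.

*Part 3.* Integrating $\dot\varepsilon=(A-\ell I)\varepsilon+\ell z$ with the input (8) gives
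$$\varepsilon((m+1)T^-)=\kappa_0\Phi^{k+1}\eta_{m-k}+\kappa_1\Phi^k\eta_{m-k+1}. \tag{19}$$
If $r<T$, then $z^-=\Phi^k\eta_{m-k+1}$. If $r=T$, then $\kappa_1=\gamma_1=0$. In both cases $Y=\Phi^{k+1}\eta_{m-k}$. In the variables $\bar\eta_m=\Phi^{-m}\eta_m$ and $\bar v_{i,m}=\Phi^{-m}v_{i,m}$, equations (7) and (11) become
$$\bar\eta_{m+1}=\bar\eta_m-\sum_ic_i\bar v_{i,m}-\gamma_0\bar\eta_{m-k}-\gamma_1\bar\eta_{m-k+1},\qquad \bar v_{i,m+1}=\sum_jG_{ij}\bar v_{j,m}+b_i\bar\eta_{m-k}.$$
These are $n$ copies of one scalar recursion that does not depend on the plant. By (13) with $\Phi=1$, its characteristic polynomial is $\chi$. For $\chi=\chi_*$, Lemma 3 shows that $\eta_m$ and $v_m$ are $O\big((\sigma_1e^{\alpha(A)T})^m\big)$ for every $\sigma_1>\sigma$. This is exponential decay when $\alpha(A)<a_*$. Lemma 1 gives stability, and part 2 gives $a_N=a_*$.

*Part 4.* The upper bound follows from part 2 and Lemma 4. For odd $N$, the lower bound follows from part 3 and Lemma 4. For even $N$, we have $a_ND\ge a_{N-1}D\ge(N-1)\ln2>N/3$. ∎

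Consequently, the least $N$ that covers all stabilizable plants with $\alpha(A)<a$, where $a>0$, satisfies
$$\min\{aD/4,\ D/T\}<N\le\min\{3aD,\ D/T\}+1. \tag{20}$$

**Corollary 1.** Consider the unmodified controller of [9], that is, $\rho=L(z-\varepsilon)$ and $R=0$.

1. If $T>D$, it stabilizes (1) with $L=\ell I$ for every $\ell>0$ such that $\ell\ge2\alpha(A)T/(T-D)$.
2. If $T\le D$, no $L$ stabilizes (2) with $aD\ge2\ln3$.
3. If $T=D/k$ with $k$ an integer, take $L=\ell I$ with $1-e^{-\ell T}=k^k/(k+1)^{k+1}$. This gain stabilizes (1) whenever $\alpha(A)D<k\ln(1+1/k)$. No gain stabilizes (2) at or above this bound.

**Proof of the corollary.** Let $T>D$ and $\beta=e^{-\ell(T-D)}$. By (7) and (19), the recursion for $\bar\eta_m$ has the polynomial $\lambda^2-\beta\lambda+\kappa_0$, with $0<\kappa_0<\beta<1$. Nonreal roots have modulus $\sqrt{\kappa_0}$, and real roots are positive with sum $\beta$. So all roots have modulus less than $\sqrt\beta\le e^{-\alpha(A)T}$, which proves part 1.

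For $N=1$ and $T\le D$, formula (14) gives $\sigma=(k-M)/(k+1)$. If $r=T$, then $a_*D=k\ln(1+1/k)<1$. If $r<T$, then $k\ge2$ and $a_*D<k\ln\frac{k+1}{k-1}\le2\ln3$. Proposition 1 now gives part 2.

For $r=T$ we have $\chi_*=\lambda^k(\lambda-1)+k^k/(k+1)^{k+1}$. The stated $\ell$ makes $\kappa_0=\gamma_0$, so the jump in (11) vanishes. Part 3 follows from Proposition 1. ∎

Part 3 does not require $A-L$ to be Hurwitz.

**Corollary 2.** Every stable loop above is input-to-state stable with respect to a disturbance $f(t)$ added to (1). If only $C_yx$ is measured and $(C_y,A)$ is detectable, the loop remains stable when $x$ is replaced in the controller by a Luenberger estimate.

**Proof of the corollary.** Split $f$ into its restrictions to the intervals $[mT,(m+1)T)$. The response to each piece is bounded on its interval by the method of steps, and afterwards it is a free solution. By linearity and periodicity,
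$$\mathcal X(t)\le ce^{-\gamma t}\mathcal X(0)+c'\sum_{0\le mT\le t}e^{-\gamma(t-mT)}\sup_{[mT,(m+1)T)}|f| .$$
Choose $G_y$ so that $A-G_yC_y$ is Hurwitz. The estimate $\hat x$ obeys (1) with $f=G_yC_y(x-\hat x)$, and $x-\hat x$ decays exponentially. The same bound gives the second claim. ∎

It remains to see whether a different structure could avoid the cost $D/T$. For the plant (2), let $v\in\mathbb R^{N_0}$ be the whole controller state, put $X=\operatorname{col}(x,v)$, and consider
$$u=\sum_jK_j(t)X(t-jD),\qquad \dot v=\sum_j\Lambda_j(t)X(t-jD),\qquad v(mT)=\sum_jR_jX((mT-jD)^-). \tag{21}$$
The sums are over any finite set of integers $j\ge0$. The gains $K_j$ and $\Lambda_j$ are piecewise continuous and $T$-periodic.

We use the following theorem [17; 18, Corollary 1]: *the complement of $2n_0+1$ hyperplanes in general position in $\mathbb{CP}^{n_0}$ is complete Kobayashi hyperbolic.* In particular, holomorphic maps of the unit disc into this complement that take a prescribed value at $0$ send the disc $|y|\le1/2$ into one fixed compact subset.

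**Proposition 2.** Let $D/T$ be rational and $D/T\ge2(N_0+1)$. There is a constant $c_0$, depending only on $N_0$ and $D/T$, such that for $aD>c_0$ every closed loop (2), (21) has a solution that does not tend to zero.

**Proof of the proposition.** Write $D=k_1h$ and $T=k_2h$ with coprime integers $k_1,k_2$. Put $n_0=k_2(N_0+1)$, so that $k_1\ge2n_0$. The closed loop has the form
$$\dot X(t)=\sum_j\mathcal A_j(t)X(t-jD),\qquad X(ih)=\sum_j\mathcal R_{ij}X((ih-jD)^-),$$
where the jump is the identity unless $k_2$ divides $i$. The first row of $\mathcal A_0$ is $(a,0,\dots,0)$, and the first row of every $\mathcal R_{i0}$ is $(1,0,\dots,0)$.

Look for solutions $X(ih+\tau)=y^{-i}Z_i(\tau)$, where $0\le\tau<h$ and $Z_{i+k_2}=Z_i$. With $\delta=y^{k_1}$, the equations become
$$\dot Z_i=\sum_j\delta^j\mathcal A_j(ih+\tau)Z_{i-jk_1},\qquad Z_i(0)=y\sum_j\delta^j\mathcal R_{ij}Z_{i-1-jk_1}(h).$$
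Solving the differential equations reduces this to $Z(0)=y\mathcal M(\delta)Z(0)$, where $\mathcal M$ is an entire $n_0\times n_0$ matrix function. The sum of the first components of the $Z_i$ defines a left eigenvector of $\mathcal M(0)$ with eigenvalue $e^{ah}$.

Suppose all closed-loop solutions tend to zero. Then $\det(I-y\mathcal M(y^{k_1}))\ne0$ for $|y|\le1$. Consider
$$\Delta_y(\xi)=\det\big(I-\xi y\,\mathcal M(y^{k_1})\big)=1+\sum_{i=1}^{n_0}\xi^iy^ig_i(y^{k_1}).$$
For $|y|<1$, this polynomial in $\xi$ is nonzero at $\xi=0$. It is also nonzero at every $k_1$-th root of unity, because replacing $y$ by $\xi y$ then leaves $y^{k_1}$ unchanged.

By the Vandermonde determinant, evaluations at distinct points define hyperplanes in general position in the projective space of polynomials of degree at most $n_0$. Select $\xi=0$ and $2n_0$ of the roots of unity. The holomorphic map $y\mapsto[\Delta_y]$ omits these hyperplanes and sends $0$ to $[1]$.

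By the quoted theorem, the coefficients of $\Delta_y$ are bounded on $|y|\le1/2$ by a constant $c_1=c_1(n_0,k_1)$. The maximum principle gives $|g_i(0)|\le2^ic_1$. The numbers $g_i(0)$ are the coefficients of the characteristic polynomial of $\mathcal M(0)$, so they bound its eigenvalue $e^{ah}$. This bounds $aD=k_1ah$ in terms of $n_0$ and $k_1$. ∎

For rational $D/T$, controllers (21) thus need more than $D/(2T)-1$ integrators to cover all scalar plants. Law I covers them with $\lfloor D/T\rfloor+1$ integrators.

## Numerical example

The values below are computed from the formulas, not by simulation. The table gives the exact limit $a_ND$.

| $D/T$ | 1 | 1.5 | 3 | 10 |
|---|---|---|---|---|
| $N=1$ | 0.693 | 1.648 | 0.863 | 0.953 |
| $N=3$ | $\infty$ | $\infty$ | 3.571 | 3.507 |

The limit is not monotone in $T$. For noninteger $D/T$, the signal (8) carries two error samples per period instead of one.

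Take the plant of [9], with $A=\begin{bmatrix}0&1\\0.1&0\end{bmatrix}$, $B=\begin{bmatrix}0\\1\end{bmatrix}$ and $D=3$, for which the period $T=30$ was used there. Here $\alpha(A)D\approx0.949$.

- For $T=4$, the unmodified controller is stable with $L=2.6I$.
- For $T=2$ and $N=1$, we have $\chi_*=(\lambda-1/3)^3$, and Law II is $\mu=z^-/3-Y/27-\varepsilon^-$. The spectral radius of (12) is about $0.627$.
- For $T=0.3$ and $N=3$, we have $\sigma\approx0.704$, and the spectral radius is about $0.774$.

## Conclusion

The requirement of a sufficiently long reset period in [9] has been replaced by the necessary and sufficient condition $NT>D$ for the family $\mathcal C_N$ to cover all stabilizable linear plants. For shorter periods, the worst-case instability limit is given by (14) for odd $N$, and the required memory is of order $\min\{\alpha(A)D,\ D/T\}$. Two questions remain open: the exact value of $a_N$ for even $N$, and the extension of Proposition 2 to irrational $D/T$.
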